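\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{Limits on extending the Blahut-Arimoto algorithm to channels with noisy feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naiss and Permuter extended the Blahut-Arimoto algorithm to channels whose feedback is a deterministic function of the output. Each iteration is polynomial in the size $N$ of the table $p(y^n\|x^n)$. We determine for which memoryless feedback links the $n$-letter capacity can be computed in polynomial time, assuming P$\neq$NP. Fix a delay and a link with finite alphabets and rational transition probabilities. If any two rows of the link are equal or have disjoint supports, the problem reduces to the deterministic one. For every other link, approximating the capacity within $n^{-\gamma}$ is NP-hard for each $\gamma>0$. Under the exponential time hypothesis, moreover, every algorithm with running time $O(N^\omega)$ has a worst-case error bounded away from zero. For a binary symmetric link with crossover probability $\delta\le1/4$ and any large fixed $\omega$, the best possible error is then of order $h(\delta)$, and directed information already attains this order. With no complexity assumption, we construct for each of these other links channels whose capacity is exponentially small while the directed information bound exceeds a positive constant. The channels we construct depend on $n$. The main tool is a channel that forces the encoder to turn the feedback noise into a key hidden from the decoder.
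\end{abstract}

\begin{IEEEkeywords}
Blahut-Arimoto algorithm, Causal conditioning, Code trees, Directed information, Exponential time hypothesis, Noisy feedback, NP-hardness.
\end{IEEEkeywords}

\section{Introduction}\label{secIntro}
The capacity of a memoryless channel is the maximum of $I(X;Y)$ over the input distribution \cite{Shannon}, and the Blahut-Arimoto algorithm (BAA) \cite{Bla,Ari} finds it by alternating between two explicit updates. With memory and feedback, Massey's directed information \cite{Massey} takes the place of mutual information. Naiss and Permuter \cite{NP} extended the BAA to the problem
\begin{align}
\frac1n\max_{r(x^n\|z^{n-d})}I(X^n\to Y^n),\qquad z_i=f(y_i),\label{eqNP}
\end{align}
where $f$ is deterministic and $d$ is the feedback delay. For full feedback, one iteration costs $O(n^2(|\cX||\cY|)^n)$ operations, which is nearly linear in the size of the channel's table. The encoder has doubly exponentially many code trees to choose from, and the backward maximization of \cite{NP} avoids listing them.

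We ask how far the assumption $z_i=f(y_i)$ can be relaxed. Let the feedback pass through a fixed memoryless link $g(z|y)$ with finite alphabets and rational entries. Call the link \emph{functional} if any two of its rows are equal or have disjoint supports, and \emph{noisy} otherwise. Write $C_n$ for the $n$-letter capacity and $N$ for the size of the table $p(y^n\|x^n)$. A functional link amounts to a deterministic function together with private randomness, so \cite{NP} covers it, and $C_n$ can be found in polynomial time (Lemma \ref{lemEasy}). For \emph{every} noisy link and every delay we prove the following.
\begin{itemize}
\item[(1)] For each $\gamma>0$, approximating $C_n$ within $n^{-\gamma}$ is NP-hard. Under the exponential time hypothesis (ETH) it takes time doubly exponential in $n$, as does the regular BAA run over all code trees (Theorem \ref{ThNP}).
\item[(2)] Under ETH, an algorithm with running time $O(N^\omega)$ has worst-case error $\Omega(1/(\omega\log2\omega))$ bits per channel use (Theorem \ref{ThETH}).
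\item[(3)] Unconditionally, there are channels with $C_n\le2^{-\Omega(n)}$ for which the directed information bound is $\Omega(1)$, even when it is causally conditioned on the feedback (Theorem \ref{ThGap}).
\end{itemize}
For a binary symmetric link with crossover probability $\delta\le1/4$, these bounds have the right order in $\delta$. Revealing the feedback to the decoder and solving the resulting problem of the form (\ref{eqNP}) gives error at most $h(\delta)$. Under ETH, no polynomial-time algorithm improves on this by more than a factor depending on its exponent.

The difficulty is that the link is given to us. If we could design the feedback, we could use it to hand the encoder a state that the decoder does not see, as in Shannon's channel with side information \cite{Shannon58}. Here the encoder sees only a degraded copy of what the decoder sees. Its only private observation is the feedback noise, which the channel cannot observe and the encoder is free to ignore. We overcome this with a channel that asks the encoder to report its feedback and tests the report against the outputs. Any report that passes contains much of the noise, and so yields a key unknown to the decoder. With such keys the channel can conduct an interactive proof with the encoder, out of the decoder's sight.

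Several earlier works bear on this problem. Kramer \cite{Kramer} expressed the capacity of block channels with noisy feedback through code trees. He showed that exponentially many trees suffice, and remarked that finding them can be a search problem of high complexity \cite[Remark 19]{Kramer}. Li and Elia \cite{LiElia} showed that directed information overcounts the information flow under noisy feedback, and proposed computable bounds based on causal conditioning. Neither work proves a computational lower bound. Dupuis, Yu and Willems \cite{DYW} handled side information in the BAA by enlarging the input alphabet to all strategies. A recent survey of directed information optimization is \cite{Survey}.

Known negative results concern other sources of difficulty. Those in \cite{GBSP,Majumdar} concern the limit $n\to\infty$ for finite state channels, and the NP-hardness results in \cite{LALS,BeigiShor} concern multiple access and quantum channels. Our problem has one classical sender and a finite block given in full.

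We borrow several ideas. Testing a party's claim against the other end of a noisy channel is standard in commitment and oblivious transfer, where a closely related distinction between trivial and nontrivial channels appears \cite{WNI,CMW}. The key is extracted by leftover hashing \cite{ILL}. Lemma \ref{lemMask} uses the familiar passage from minimum output entropy to capacity, as in \cite{BeigiShor}. Lemma \ref{lemSAT} combines the splitting and fingerprinting of \cite{KLM} with halving in the style of the sum-check protocol \cite{LFKN}.

Section \ref{secPre} gives the definitions and the results that we cite. Section \ref{secDesc} describes the channel construction and its complexity. Section \ref{secDer} analyzes it and derives the three theorems, and Section \ref{secEx} applies them to specific links. Appendix \ref{appEasy} treats the tractable case, and Appendix \ref{appNP} contains the NP-hardness reduction.

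\section{Preliminaries}\label{secPre}
\subsection{Code trees and directed information}
Logarithms are to base 2, $h$ is the binary entropy, and the distance between probability mass functions (PMFs) is total variation. The finite alphabets $\cX,\cY,\mathcal Z$, with $|\cX|,|\cY|\ge2$, the rational link $g$ and the delay $d\ge1$ are fixed throughout. An algorithm receives the rational table
\[
p(y^n\|x^n)=\prod_{i=1}^np(y_i|x^i,y^{i-1}),
\]
whose length in bits is $N\ge(|\cX||\cY|)^n$. Given the past and $x_i$, the pair $(Y_i,Z_i)$ has PMF $p(y_i|x^i,y^{i-1})g(z_i|y_i)$. In particular, the channel never sees $Z_i$.

A \emph{code tree} $a$ is a sequence of maps $x_i=a_i(z^{i-d})$. Put
\begin{align}
C_n=\frac1n\max_{P_A}I(A;Y^n),\qquad
\overline C_n=\frac1n\max_{P_A}I(A;Y^n,Z^n).\label{eqCn}
\end{align}
When the channel is used in independent blocks, its capacity is $C_n$ \cite[Theorem 2]{Kramer}. For deterministic feedback, $C_n$ equals (\ref{eqNP}) \cite[Sec. V-A]{Kramer}. Applying this to the output $(Y,Z)$ and the function $f(y,z)=z$ gives
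\begin{align}
\overline C_n=\frac1n\max_{r(x^n\|z^{n-d})}\sum_{i=1}^nI(X^i;Y_i|Y^{i-1},Z^{i-1}).\label{eqBar}
\end{align}
Thus $\overline C_n$ is the causally conditioned directed information bound, and it is what the algorithm of \cite{NP} computes when the feedback is appended to the output. The sum in (\ref{eqBar}) is at most $I(X^n\to Y^n)$, so Massey's bound is no smaller.

We use the following consequence of the entropy continuity bound in \cite{Zhang}. Suppose two channels share an output alphabet of size at most $2^n$, and corresponding rows are at distance at most $\tau\le1/2$. Then, for each input PMF, their mutual informations differ by at most
\begin{align}
\Delta_n(\tau)=2\bigl(n\tau+h(\tau)\bigr).\label{eqCont}
\end{align}

\subsection{Functional and noisy links}
The next lemma, proved in Appendix \ref{appEasy}, records what directed information can do.
\begin{lemma}\label{lemEasy}
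For every link, $\overline C_n$ can be computed within $\epsilon$ in time polynomial in $N$ and $\log(1/\epsilon)$, and
\[
0\le\overline C_n-C_n\le\max_yH(g(\cdot|y)).
\]
For a functional link, $C_n=\overline C_n$.
\end{lemma}

Now let $g$ be noisy. Choose two outputs, named $0$ and $1$, whose rows $P_0,P_1$ are different and have intersecting supports. Our channels use only these two outputs. For $Y$ uniform on $\{0,1\}$, let $\Lambda=\Pr(Y=1|Z)$, and let $\cL$ be the finite set of values of $\Lambda$. Define
\[
\lambda=\lceil\log|\cL|\rceil,\qquad\kappa=H(\Lambda|Y),\qquad B=\sum_z\sqrt{P_0(z)P_1(z)}.
\]
We have $0<B<1$ and $\kappa\le\lambda$. Also $\kappa>0$. Otherwise $\Lambda$ would be a function of $Y$, a point in both supports would force this function to be constant, and $P_0$ would equal $P_1$.

\subsection{Interactive channels}
An \emph{interactive channel} $\Gamma$ with $R$ rounds works as follows. The encoder sends a bit string $u_0$. For $j=1,\dots,R$, it is shown a fresh uniform $k$-bit \emph{secret} $S_j$ and then sends a bit string $u_j$. Finally, the decoder receives only a bit string $V\sim\Gamma(\cdot|u_0^R,s^R)$. All lengths are fixed, and $L$ denotes the total length of $u_0,\dots,u_R,V$. A \emph{strategy} specifies $u_0$ and each $u_j$ as a function of $s^j$. We write
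\[
C(\Gamma)=\max_{P_T}I(T;V),
\]
where $T$ ranges over strategies. A randomized encoder is a mixture of strategies.

\subsection{Complexity assumptions}
We use ETH in the form given by the sparsification lemma \cite{IPZ}: there is $\zeta>0$ such that no algorithm decides 3SAT with $M$ clauses in time $O(2^{\zeta M})$.

Theorem \ref{ThNP} also uses the following result on probabilistically checkable proofs (PCPs), due to \cite{DFKRS}; see \cite[Theorem 1.5]{DHK}. For each $\gamma>0$, 3SAT has a polynomial-time verifier that tosses $O(\log M)$ coins and makes a constant number $q$ of nonadaptive queries to a proof over an alphabet of size $M^{O(1)}$. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most
\begin{align}
\theta=2^{-(\log M)^{1-\gamma}}.\label{eqPCP}
\end{align}
The sliding scale conjecture \cite{BGLR} asserts the same with $\theta=1/M$.

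\section{Description of the construction}\label{secDesc}
In this section we turn an interactive channel $\Gamma$ into an ordinary channel $p(y^n\|x^n)$, to be used with the given noisy link. We then count its block length and the work needed to write its table.

\subsection{The simulating channel}
Fix a rational $\mu\in(1/\kappa,2/\kappa]$ and let $m=\lceil\mu k\rceil$. The construction has three ingredients.
\begin{itemize}
\item[(1)] \emph{A test.} Let $\sigma^2=\E(Y-\Lambda)^2$, and let $\eta>0$ be a small rational constant, chosen in Section \ref{secDer}. A \emph{report} $w\in\cL^m$ passes against $y\in\{0,1\}^m$ if
\begin{align}
\sum_{i=1}^m(y_i-w_i)^2\le m(\sigma^2+\eta).\label{eqTest}
\end{align}
\item[(2)] \emph{A hash function.} Write each symbol of $w$ with $\lambda$ bits, and regard these $\lambda m$ bits as the coefficients of a polynomial $w(\cdot)$. For a seed $J=(\alpha_1,\alpha_2)\in\F_{2^{2k}}^2$, let $\varphi_J(w)$ be the first $k$ bits of $\alpha_2w(\alpha_1)$. For $w\ne w'$ and uniform $J$,
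\begin{align}
\Pr\bigl(\varphi_J(w)=\varphi_J(w')\bigr)\le2^{-k}+\lambda m2^{-2k}.\label{eqHash}
\end{align}
Indeed, $w-w'$ has fewer than $\lambda m$ roots, and $\alpha_2(w-w')(\alpha_1)$ is uniform when $\alpha_1$ is not a root.
\item[(3)] \emph{A code for the link.} Let $c_B=\lceil\max\{6,8/\log(1/B)\}\rceil$. Since $1-h(1/4)>1/6$, Gilbert's greedy procedure gives $2^{5k}$ binary words of length $5c_Bk$ and relative distance at least $1/4$. By the union and Bhattacharyya bounds, maximum likelihood decoding over $g$ fails with probability at most $2^{5k}B^{5c_Bk/4}\le2^{-5k}$.
\end{itemize}

The channel is given in Alg. \ref{algc}. We name one input symbol $1$ and treat all others as $0$. To \emph{read} a string means to record that many inputs while emitting zeros. Inputs that are not recorded are ignored.

\begin{algorithm}[h]
\caption{The channel $p(y^n\|x^n)$ that simulates $\Gamma$.}\label{algc}
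\begin{itemize}
\item[(a)] Read $u_0$. Then perform (b)--(e) for $j=1,\dots,R$.
\item[(b)] Emit $m$ independent uniform bits $\tilde Y$, followed by $(\lambda-1)m+d$ zeros. Record the inputs in the last $\lambda m$ of these uses as a report $W\in\cL^m$. Unused bit patterns stand for a fixed element of $\cL$.
\item[(c)] Draw a uniform seed $J$. If $W$ passes against $\tilde Y$, set $K=\varphi_J(W)$. Otherwise draw $K$ uniformly from $\{0,1\}^k$.
\item[(d)] Draw $S_j$ uniformly from $\{0,1\}^k$. Emit the codeword for $(J,S_j\oplus K)$, followed by $d$ zeros.
\item[(e)] Read $u_j$.
\item[(f)] After the last round, draw $V\sim\Gamma(\cdot|u_0^R,S^R)$ and emit it.
\end{itemize}
\end{algorithm}

The \emph{honest report} consists of the posteriors $\Lambda_1,\dots,\Lambda_m$ of the bits of $\tilde Y$. It respects the delay, since $\Lambda_i$ is first needed at use $d+\lambda(i-1)+1\ge d+i$ of step (b).

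\subsection{Block length and complexity}
For $k\ge\lambda+2d$, the block length satisfies
\begin{align}
n=L+R(\lambda m+2d+5c_Bk)\le L+c_0\frac{Rk}{\kappa},\qquad c_0=\lambda(3+5c_B).\label{eqLen}
\end{align}
The entry $p(y^n\|x^n)$ is the probability that Alg. \ref{algc} emits $y^n$ when fed $x^n$. The algorithm is causal and does not use $z^n$, so this is a channel in the sense of Section \ref{secPre}.

Steps (a)--(e) toss at most $n$ coins, and the field and the code can be found by exhaustive search. Enumerating inputs, coins and outputs therefore produces the table in time $2^{O(n)}$, multiplied by the time needed to evaluate $\Gamma$. The constant in the exponent depends only on $|\cX|$ and $|\cY|$. Table \ref{tabC} summarizes the resulting classification.

\begin{table}[h]
\caption{Time needed to approximate $C_n$ for a fixed link.}\label{tabC}
\centering
\begin{tabular}{|c||c|c|}
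\hline
Link & Error $n^{-\gamma}$ & Small constant error $\epsilon$\\
\hline
Functional & $N^{O(1)}$ & $N^{O(1)}$, exponent independent of $\epsilon$\\
\hline
Noisy & NP-hard; $2^{2^{\Theta(n)}}$ under ETH & $N^{\Omega(1/(\epsilon\log(1/\epsilon)))}$ under ETH\\
\hline
\end{tabular}
\end{table}

\section{Derivation of the lower bounds}\label{secDer}
Throughout this section the link is noisy. Lemma \ref{lemReport} shows that a report that passes the test cannot be predicted from the outputs. Lemma \ref{lemKey} concludes that the key is nearly uniform for every encoder, and Lemma \ref{lemSim} that Alg. \ref{algc} preserves capacity. Lemma \ref{lemMask} expresses the capacity of certain interactive channels as a minimum entropy, and Lemma \ref{lemSAT} embeds 3SAT in such a channel. The three theorems follow from these.

\begin{lemma}\label{lemReport}
For every $\kappa'<\kappa$ there are a rational $\eta>0$ and $c>0$ such that the following holds for large $m$. Let $Y^m$ be uniform on $\{0,1\}^m$, and let $Z^m$ be the output of the link.
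\begin{itemize}
\item[(i)] The honest report fails (\ref{eqTest}) with probability at most $2^{-cm}$.
\item[(ii)] For every report $W$ that is a function of $Z^m$, there is an event $\cE\subseteq\{W\text{ passes}\}$, determined by $(Y^m,Z^m)$, such that
\[
\Pr(W\text{ passes},\ \cE^c)\le2^{-cm},\qquad\Pr(W=w,\ \cE\,|\,Y^m=y)\le2^{-\kappa'm}\quad\text{for all }w,y.
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (i) is Hoeffding's inequality. For (ii), let $\cE$ be the event that $W$ passes and
\begin{align}
\sum_i(Y_i-\Lambda_i)^2&\ge m(\sigma^2-\eta),\label{eqE1}\\
\sum_i(Y_i-\Lambda_i)(W_i-\Lambda_i)&\le m\eta,\label{eqE2}\\
-\sum_i\log P_{\Lambda|Y}(\Lambda_i|Y_i)&\ge m(\kappa-\eta).\label{eqE3}
\end{align}
The sums in (\ref{eqE1}) and (\ref{eqE3}) have bounded i.i.d. terms with means $\sigma^2$ and $\kappa$. Given $Z^m$, the report is fixed and the $Y_i$ are independent with means $\Lambda_i$. Hence the terms in (\ref{eqE2}) are conditionally independent, bounded and centered. By Hoeffding's inequality, each of the three conditions fails with exponentially small probability, uniformly in the choice of $W$.

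Summing the identity
\[
(W_i-\Lambda_i)^2=(Y_i-W_i)^2-(Y_i-\Lambda_i)^2+2(Y_i-\Lambda_i)(W_i-\Lambda_i)
\]
shows that $\sum_i(W_i-\Lambda_i)^2\le4\eta m$ on $\cE$. Let $D$ be the least gap between two elements of $\cL$, and put $\beta=4\eta/D^2$. On $\cE$, the sequences $W$ and $\Lambda^m$ differ in at most $\beta m$ places.

Fix $w$ and $y$. If $\beta\le1/2$, at most $2^{m(h(\beta)+\beta\lambda)}$ values of $\Lambda^m$ are this close to $w$. Each one that satisfies (\ref{eqE3}) has probability at most $2^{-m(\kappa-\eta)}$ given $y$. It remains to choose $\eta$ so small that $\beta\le1/2$ and $\kappa-\eta-h(\beta)-\beta\lambda\ge\kappa'$.
\end{IEEEproof}

From now on, fix $\kappa'\in(1/\mu,\kappa)$ and use the corresponding $\eta$ in (\ref{eqTest}). The constants denoted by $c$ in the next two lemmas depend only on $g$ and $\mu$.

\begin{lemma}\label{lemKey}
There is $c>0$ such that the following holds for large $k$. For every code tree, and conditioned on the entire history before step (b), the triple $(\tilde Y,J,K)$ is within distance $2^{-ck}$ of uniform.
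\end{lemma}
\begin{IEEEproof}
Condition also on the feedback symbols produced by the zeros of step (b). They are independent of $\tilde Y$ and its feedback, and by convexity it suffices to prove the bound under this conditioning. The report is now a function of the feedback from $\tilde Y$, so Lemma \ref{lemReport} applies. The seed $J$ is independent of $\tilde Y$, $W$ and $\cE$.

We compare the true PMF with the one obtained by replacing $K$ with an independent uniform string, which is the uniform PMF. On the event that $W$ fails, there is no difference. The event that $W$ passes and $\cE$ does not occur contributes at most its probability to the distance.

For the event $\cE$, fix $y$, let $\pi(w)=\Pr(W=w,\cE|\tilde Y=y)$, and let $|\pi|\le1$ be the total mass of $\pi$. By (\ref{eqHash}),
\begin{align*}
\E_J\sum_{v\in\{0,1\}^k}\bigl(\pi(\varphi_J^{-1}(v))-|\pi|2^{-k}\bigr)^2
&=\sum_{w,w'}\pi(w)\pi(w')\bigl(\Pr(\varphi_J(w)=\varphi_J(w'))-2^{-k}\bigr)\\
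&\le2^{-\kappa'm}+\lambda m2^{-2k}.
\end{align*}
By the Cauchy-Schwarz inequality, $\cE$ contributes at most $(2^{k-\kappa'm}+\lambda m2^{-k})^{1/2}$. This is exponentially small in $k$, since $\kappa'\mu>1$.
\end{IEEEproof}

Lemma \ref{lemKey} also holds for encoders that fail the test on purpose. The outcome of the test is never announced, and a failure only gives a uniform key that the encoder does not know.

\begin{lemma}\label{lemSim}
There is $c>0$ such that, for large $k$ and $\tau=R2^{-ck}\le1/2$, the channel of Alg. \ref{algc} satisfies
\[
|nC_n-C(\Gamma)|\le\Delta_n(\tau).
\]
\end{lemma}
\begin{IEEEproof}
For the lower bound, associate a code tree with each strategy $t$. In each round the tree reports honestly, decodes $(J,S_j\oplus K)$ from its feedback, removes $\varphi_J(W)$, and sends the $u_j$ prescribed by $t$. By Lemma \ref{lemReport}(i) and the error bound of the code, it recovers all the secrets except with probability at most $\tau$, for a suitable $c$. The PMF of $V$ is then within $\tau$ of its PMF under $t$. Since $V$ is part of $Y^n$, (\ref{eqCont}) gives $nC_n\ge C(\Gamma)-\Delta_n(\tau)$.

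For the upper bound, let $O_j=(\tilde Y,J,S_j\oplus K)$ in round $j$. The output $Y^n$ is a one-to-one function of $(O^R,V)$. Under a code tree $a$, the joint PMF factors as
\begin{align}
P_a(u_0)\prod_{j=1}^R\Bigl[P_a(o_j,s_j|u_0^{j-1},o^{j-1},s^{j-1})\,P_a(u_j|u_0^{j-1},o^j,s^j)\Bigr]\,\Gamma(v|u_0^R,s^R),\label{eqFac}
\end{align}
where conditional PMFs on null events are chosen arbitrarily.

The secret $S_j$ is uniform and independent of $(\tilde Y,J,K)$ and of the past. By Lemma \ref{lemKey}, the first factor in each bracket is therefore within $2^{-ck}$ of uniform. Let $P'_a$ be obtained from (\ref{eqFac}) by making these $R$ factors exactly uniform. Replacing them one at a time, starting with the last, shows that $P'_a$ is within $\tau$ of $P_a$.

Under $P'_a$, the string $O^R$ is uniform for every $a$. Given $O^R=o^R$, the remaining variables have PMF
\[
P_a(u_0)\prod_{j=1}^R\bigl[2^{-k}P_a(u_j|u_0^{j-1},o^j,s^j)\bigr]\,\Gamma(v|u_0^R,s^R).
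\]
This is the PMF of a randomized encoder playing on $\Gamma$. Hence, given $o^R$, the channel from $A$ to $V$ is a random choice of strategy followed by $\Gamma$. Under $P'$, for every $P_A$,
\[
I(A;O^R,V)=I(A;V|O^R)\le C(\Gamma).
\]
Applying (\ref{eqCont}) completes the proof.
\end{IEEEproof}

Both of our reductions use the first input $u_0$ as a mask on the output.

\begin{lemma}\label{lemMask}
Suppose $u_0\in\F_2^\ell$ and $V=(G,\Xi\oplus u_0)$. Suppose also that $(G,\Xi)$ is generated from $(u_1^R,s^R)$, and that the PMF of $G$ does not depend on the strategy. Then
\[
C(\Gamma)=\ell-\min_tH_t(\Xi|G),
\]
where $t$ ranges over strategies for $u_1^R$.
\end{lemma}
\begin{IEEEproof}
We always have $H(V)\le H(G)+\ell$, and the strategy $(u_0,t)$ has output entropy $H(G)+H_t(\Xi|G)$. This gives the upper bound. It is attained by a minimizing $t$ together with a uniform $u_0$.
\end{IEEEproof}

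The next lemma gives an interactive channel whose messages are much shorter than the formula, yet whose capacity changes by an amount linear in the secret length.

\begin{lemma}\label{lemSAT}
Let $Q=2^\rho\ge2$, $\ell=3\lceil M/Q\rceil$ and $1\le k\le\ell$. Every 3CNF formula with $M$ clauses defines an interactive channel with $R=\rho+1$ rounds, $k$-bit secrets and $L=3\ell+\rho(k+1)$, such that
\begin{align*}
C(\Gamma)&=\ell&&\text{if the formula is satisfiable},\\
C(\Gamma)&\le\ell-\frac{k-\log(2Q\ell)}{Q}&&\text{otherwise}.
\end{align*}
Given a representation of $\F_{2^k}$, the probabilities $\Gamma(v|u_0^R,s^R)$ can be evaluated in polynomial time.
\end{lemma}
\begin{IEEEproof}
Repeating clauses if necessary, split the formula into $Q$ groups of $\ell/3$ clauses. A label $\xi_i\in\F_2^\ell$ assigns values to the variable occurrences in group $i$. Let $\mathcal S_i$ be the set of labels that satisfy that group. The requirement that all occurrences of each variable agree is a linear system $\sum_iA_i\xi_i=0$ over $\F_2$, with at most $Q\ell$ equations. The formula is satisfiable exactly when this system has a solution with every $\xi_i\in\mathcal S_i$.

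For $s\in\F_{2^k}$, define the fingerprint $F_s(v)=\sum_jv_js^{j-1}$. It is additive in $v$. For a nonzero binary vector $v$ of length at most $Q\ell$, it vanishes for at most $Q\ell$ values of $s$.

\emph{The channel.} The first secret is $s$. The channel maintains a set of groups and a claimed value in $\F_{2^k}$ for it, starting with all groups and the value $0$. For $j=1,\dots,\rho$, the input $u_j$ is a claimed value for the first half of the current set. The second half is assigned the difference. The first bit of $S_{j+1}$ selects the half that becomes current.

At the end there remains one uniformly distributed group $G$, with a claimed value $e$. The last input is a label $\xi$, which is \emph{accepted} if $\xi\in\mathcal S_G$ and $F_s(A_G\xi)=e$. Set $\Xi=\xi$ if it is accepted, and draw $\Xi$ uniformly otherwise. The output is $V=(G,\Xi\oplus u_0)$, so Lemma \ref{lemMask} applies.

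\emph{Satisfiable formulas.} Fix a solution $(\xi_i)$. The encoder claims for each set the sum of $F_s(A_i\xi_i)$ over that set, and finally sends $\xi_G$. Then $H(\Xi|G)=0$.

\emph{Unsatisfiable formulas.} Fix a strategy. Conditioning does not increase entropy, so we may also fix the unused bits of $S_2,\dots,S_R$. For each $s$ and $i$, the strategy now determines the claimed value $e_i(s)$ and the label $\xi_i(s)$ that occur when $G=i$. By construction, $\sum_ie_i(s)=0$.

Let $\nu_i$ be the PMF of $\Xi$ given $G=i$. Put $b_i(s)=-\log\nu_i(\xi_i(s))$ if $\xi_i(s)$ is accepted, and $b_i(s)=\ell$ otherwise. The mean of $-\log\nu_i$ under the uniform PMF is at least $\ell$, so
\begin{align}
Q\,H(\Xi|G)\ge\E_s\sum_ib_i(s).\label{eqCost}
\end{align}
If some label is rejected for $s$, then $2^{-\sum_ib_i(s)}\le2^{-\ell}$. If all are accepted, then $2^{-\sum_ib_i(s)}=\prod_i\nu_i(\xi_i(s))$, and the tuple $(\xi_i(s))$ belongs to
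\[
\mathcal A_s=\Bigl\{(\xi_i):\ \xi_i\in\mathcal S_i\text{ for all }i,\ \ F_s\Bigl(\sum_iA_i\xi_i\Bigr)=0\Bigr\}.
\]
Since the formula is unsatisfiable, any fixed tuple belongs to $\mathcal A_s$ for at most $Q\ell$ values of $s$. The product PMF $\nu=\prod_i\nu_i$ does not depend on $s$. Therefore
\[
\E_s2^{-\sum_ib_i(s)}\le2^{-\ell}+\E_s\nu(\mathcal A_s)\le2^{-\ell}+Q\ell2^{-k}\le2Q\ell2^{-k}.
\]
Jensen's inequality and (\ref{eqCost}) give $Q\,H(\Xi|G)\ge k-\log(2Q\ell)$.
\end{IEEEproof}

We can now state the main results.

\begin{theorem}\label{ThNP}
Fix a noisy link, a delay and $\gamma>0$.
\begin{itemize}
\item[(i)] Approximating $C_n$ within $n^{-\gamma}$ is NP-hard.
\item[(ii)] Under ETH, there is $c>0$ such that this cannot be done in time $2^{2^{cn}}N^{O(1)}$.
\item[(iii)] Under the sliding scale conjecture, there is $\epsilon>0$ such that approximating $C_n$ within $\epsilon$ is NP-hard.
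\end{itemize}
\end{theorem}
The proof is in Appendix \ref{appNP}. There are $2^{2^{O(n)}}$ code trees, so the regular BAA over all of them matches (ii) up to the constant $c$. The next theorem treats constant errors without the sliding scale conjecture.

\begin{theorem}\label{ThETH}
Assume ETH, and fix a noisy link and a delay. There is $c^*>0$ such that, for every $\omega\ge1$, every algorithm that runs in time $O(N^\omega)$ misses $C_n$ by more than
\[
\frac{c^*\kappa}{\omega\log2\omega}
\]
on channels of arbitrarily large block length. The constant $c^*$ depends only on $\zeta$, $|\cX|$, $|\cY|$, an upper bound on $\lambda$, and an upper bound on $B$ that is less than $1$.
\end{theorem}
\begin{IEEEproof}
Let $Q=2^\rho$ be a constant to be chosen, and let $M\to\infty$. Apply Lemma \ref{lemSAT} with $k=\lfloor\ell/(\mu\lambda R)\rfloor$, so that
\[
\frac{\kappa\ell}{2\lambda R}-1\le k\le\frac{\kappa\ell}{\lambda R}\le\frac\ell R.
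\]
Simulate the resulting $\Gamma$ by Alg. \ref{algc}. For large $M$ we have $L\le5\ell$, and (\ref{eqLen}) gives $\ell\le n\le c_1\ell$ with $c_1=5+c_0$. Since $k=\Theta(n)$, the error in Lemma \ref{lemSim} tends to zero.

Thus $C_n\ge(\ell-o(1))/n$ for satisfiable formulas. For unsatisfiable formulas and large $M$, $C_n$ lies below this value by at least
\[
\frac{k-\log(2Q\ell)-o(1)}{Qn}\ge\frac{\kappa}{3\lambda c_1RQ}.
\]
An algorithm whose error is at most $\kappa/(7\lambda c_1RQ)$ for all large $n$ therefore decides 3SAT.

Both $N$ and the time to write the table are $O(2^{c_2n})$, where $c_2$ depends only on $|\cX|$ and $|\cY|$. The total time is $O(2^{c_1c_2\omega\ell})$, and $\ell\le3M/Q+3$. Let $Q$ be the least power of two that is at least $\max\{2,6c_1c_2\omega/\zeta\}$. The time is then $O(2^{\zeta M/2})$, contrary to ETH. Finally, $Q=O(\omega)$ and $R=O(\log2\omega)$, with constants that depend only on the quantities listed.
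\end{IEEEproof}

In particular, under ETH no algorithm attains every error $\epsilon$ in time $F(\epsilon)N^\omega$ with $\omega$ fixed, whatever the function $F$. Our last theorem needs no complexity assumption.

\begin{theorem}\label{ThGap}
Fix a noisy link, a delay and $\epsilon>0$. There are $c>0$ and channels of arbitrarily large block length such that
\[
C_n\le2^{-cn},\qquad\overline C_n\ge\frac{\kappa}{\lambda+6\kappa}-\epsilon.
\]
Consequently, $C_n=\overline C_n$ holds for all channels if and only if the link is functional.
\end{theorem}
\begin{IEEEproof}
The channel reads a $k$-bit string $u_0$, performs steps (b) and (c) once, and emits $J$ and $u_0\oplus K$ without coding. Its block length is $n=\lambda m+d+6k$.

The string $u_0$ belongs to the history before step (b). By Lemma \ref{lemKey}, the triple $(\tilde Y,J,u_0\oplus K)$ is exponentially close to uniform under every code tree. Comparing, by (\ref{eqCont}), with a channel whose rows are all equal gives $C_n\le2^{-cn}$ for some $c>0$ and all large $k$.

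For $\overline C_n$, let the encoder send a uniform $u_0$ and report honestly. A decoder that sees $Z^n$ can compute $W$, and it recovers $u_0$ whenever the report passes. Lemma \ref{lemReport}(i) and Fano's inequality give $n\overline C_n\ge k-o(k)$. Now $k/n\to1/(\lambda\mu+6)$, and $\mu$ can be taken arbitrarily close to $1/\kappa$. The last assertion follows by combining this with Lemma \ref{lemEasy}.
\end{IEEEproof}

\section{Examples of feedback links}\label{secEx}
In this section the forward channel has binary input and output, and $\delta$ is rational.

\subsection{Binary symmetric link}
A binary symmetric link with crossover probability $\delta\in[0,1/2]$ is functional only at $\delta=0$ and $\delta=1/2$. These are full feedback and no feedback. At every value in between, the problem is NP-hard by Theorem \ref{ThNP}, and
\[
\lambda=1,\qquad\kappa=h(\delta),\qquad B=2\sqrt{\delta(1-\delta)}.
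\]
For $\delta\le1/4$ we have $B\le\sqrt3/2$, so the constant in Theorem \ref{ThETH} does not depend on $\delta$.

\begin{corollary}\label{corBSC}
Let $0<\delta\le1/4$, and fix any delay.
\begin{itemize}
\item[(i)] There is an absolute constant $\omega_0$ such that $C_n$ can be approximated within $h(\delta)$ in time $O(N^{\omega_0})$.
\item[(ii)] Under ETH, every algorithm with running time $O(N^\omega)$, $\omega\ge1$, has worst-case error greater than $c^*h(\delta)/(\omega\log2\omega)$, where $c^*>0$ depends only on $\zeta$.
\item[(iii)] Unconditionally, the supremum over all block lengths and channels satisfies
\[
\frac{h(\delta)}{1+6h(\delta)}\le\sup\,(\overline C_n-C_n)\le h(\delta).
\]
\end{itemize}
\end{corollary}
\begin{IEEEproof}
For (i), compute $\overline C_n-h(\delta)/2$ within $h(\delta)/2$, using Lemma \ref{lemEasy}. Part (ii) is Theorem \ref{ThETH}. Part (iii) combines Theorem \ref{ThGap} with Lemma \ref{lemEasy}.
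\end{IEEEproof}

Thus, as $\delta\to0$, the worst-case error of the directed information estimate is $(1-o(1))h(\delta)$. At $\delta=0.01$ it lies between $0.054$ and $0.081$ bits per channel use.

\subsection{Erasure link}
Suppose each feedback bit is erased independently with probability $\delta\in(0,1)$, and the decoder does not know which bits were erased. The two rows share the erasure symbol, so the link is noisy. Here
\[
\cL=\{0,\tfrac12,1\},\qquad\lambda=2,\qquad\kappa=h(\delta),\qquad B=\delta.
\]
The proof of Corollary \ref{corBSC} applies for $\delta\le1/4$, with $h(\delta)/(2+6h(\delta))$ as the lower bound in (iii). If the decoder is told the erasure pattern, the capacity becomes $\overline C_n$ and can be computed in polynomial time.

\section{Conclusions}
Unless P$=$NP, the feedback model of \cite{NP} already includes, up to private randomness, every finite rational memoryless link for which $C_n$ can be computed in polynomial time. The same links are exactly those for which the causally conditioned directed information always gives the capacity. Every other link lets the channel hold a private conversation with the encoder, at a constant factor in block length.

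Two questions remain. First, our channels depend on $n$, so the results say nothing about a particular small finite state channel, such as the trapdoor or Ising channel. Second, the error in Theorem \ref{ThETH} decreases with the exponent $\omega$. We obtain a single constant error that excludes all polynomial-time algorithms only under the sliding scale conjecture and P$\neq$NP.

\appendices
\section{Proof of Lemma \ref{lemEasy}}\label{appEasy}
The PMFs $r(x^n\|z^{n-d})$ form a polytope, described by nonnegativity and
\[
\sum_{x_i}r(x^i\|z^{i-d})=r(x^{i-1}\|z^{i-d-1}),\qquad i=1,\dots,n,
\]
where the right side is $1$ for $i=1$. This description has size polynomial in $N$. The PMF of $(Y^n,Z^n)$ is linear in $r$, and the sum in (\ref{eqBar}) equals $H(Y^n,Z^n)$ minus a linear function of $r$.

For $t<t_0$, replace $-t\log t$ in the entropy by its tangent at $t_0$. Each term changes by $O(t_0)$, so we may take $\log(1/t_0)=O(n+\log(1/\epsilon))$. The objective is now concave and Lipschitz, and can be evaluated to any precision. The ellipsoid method \cite{GLS} maximizes it within the stated time.

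Next, for every $P_A$,
\[
0\le I(A;Y^n,Z^n)-I(A;Y^n)\le H(Z^n|Y^n)\le\sum_{i=1}^nH(Z_i|Y_i)\le n\max_yH(g(\cdot|y)).
\]

Finally, let the link be functional, and let $f(y)$ identify the row of $y$. Distinct rows have disjoint supports, so $f(Y_i)$ is a function of $Z_i$. We can also write $Z_i=\psi(f(Y_i),\Omega_i)$, where the $\Omega_i$ are i.i.d. and independent of $A$ and of the channel's own randomness. Then
\[
I(A;Y^n,Z^n)\le I(A;Y^n|\Omega^n).
\]
For each fixed value of $\Omega^n$, a code tree acts as a tree that reads only the symbols $f(Y_i)$, and this is again a code tree for $g$. Hence the right side is at most $nC_n$, and $\overline C_n=C_n$.

\section{Proof of Theorem \ref{ThNP}}\label{appNP}
We may assume $\gamma<1$. Take the verifier of (\ref{eqPCP}) with $\gamma/2$ in place of $\gamma$, and identify its alphabet with a subset of $\F_2^\ell$, where $\ell=O(\log M)$. For a coin string $s$, let $G_1(s),\dots,G_q(s)$ be the queried positions. Only polynomially many positions are ever queried, so each can be named with $O(\log M)$ bits.

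Call a $q$-tuple of proof symbols \emph{valid} for $s$ if it agrees on repeated positions and the verifier accepts it. There are polynomially many coin strings and tuples. If some $s$ has no valid tuple, the formula is unsatisfiable, and we detect this in polynomial time. So assume that every $s$ has one.

Define a one-round interactive channel. The secret contains $s$, padded so that $k\ge\log M$ and $k=O(\log M)$. The input $u_1$ is a $q$-tuple, which the channel replaces by the first valid tuple if it is not valid. The channel draws $i$ uniformly from $\{1,\dots,q\}$, sets $G=G_i(s)$, and lets $\Xi$ be the $i$th entry of the tuple. It outputs $V=(G,\Xi\oplus u_0)$, so Lemma \ref{lemMask} applies.

If the formula is satisfiable, answering according to a correct proof gives $H(\Xi|G)=0$ and $C(\Gamma)=\ell$.

Suppose it is unsatisfiable, and fix a strategy. We regard the padding as part of $s$. Let $(\xi_1(s),\dots,\xi_q(s))$ be the valid tuple that results, and let $\nu_j$ be the PMF of $\Xi$ given $G=j$. Draw a proof at random, with position $j$ distributed according to $\nu_j$, independently over positions. On coins $s$, this proof shows the tuple $(\xi_i(s))$ with probability at least $\prod_i\nu_{G_i(s)}(\xi_i(s))$; repeated positions only make this product smaller. Hence
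\[
\theta\ \ge\ \E_s\prod_{i=1}^q\nu_{G_i(s)}(\xi_i(s))\ \stackrel{(a)}{\ge}\ 2^{\E_s\sum_i\log\nu_{G_i(s)}(\xi_i(s))}\ =\ 2^{-qH(\Xi|G)},
\]
where (a) is Jensen's inequality. Thus $C(\Gamma)\le\ell-\frac1q\log\frac1\theta$.

Now simulate $\Gamma$ by Alg. \ref{algc}. By (\ref{eqLen}), $n=\Theta(\log M)$, so the table is produced in time polynomial in $M$. The error in Lemma \ref{lemSim} tends to zero. The values of $C_n$ in the two cases therefore lie on opposite sides of a known interval of length
\begin{align}
\frac1n\Bigl(\frac1q\log\frac1\theta-o(1)\Bigr)=\Omega(n^{-\gamma/2}).\label{eqFinal}
\end{align}
For large $M$ this exceeds $2n^{-\gamma}$, which proves (i).

For (ii), write $n\le c_3\log M$. An algorithm with running time $2^{2^{cn}}N^{O(1)}$ and $c=1/(2c_3)$ would decide 3SAT in time $2^{\sqrt M}M^{O(1)}$, contrary to ETH. For (iii), use a verifier with $\theta=1/M$. The left side of (\ref{eqFinal}) is then bounded below by a positive constant.

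\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol. 27, 1948.
\bibitem{Bla} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 4, 1972.
\bibitem{Ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 1, 1972.
\bibitem{Massey} J. L. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. ISITA}, 1990.
\bibitem{NP} I. Naiss and H. Permuter, ``Extension of the Blahut-Arimoto algorithm for maximizing directed information,'' arXiv:1012.5071, 2010.
\bibitem{Shannon58} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Dev.}, vol. 2, 1958.
\bibitem{Kramer} G. Kramer, ``Information networks with in-block memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1206.5389.
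\bibitem{LiElia} C. Li and N. Elia, ``The information flow and capacity of channels with noisy feedback,'' arXiv:1108.2815, 2011.
\bibitem{DYW} F. Dupuis, W. Yu, and F. M. J. Willems, ``Blahut-Arimoto algorithms for computing channel capacity and rate-distortion with side information,'' in \emph{Proc. ISIT}, 2004.
\bibitem{Survey} D. Tsur, O. Sabag, N. Kashyap, H. Permuter, and G. Kramer, ``Directed information: Estimation, optimization and applications in communications and causality,'' arXiv:2602.09711, 2026.
\bibitem{GBSP} A. Grigorescu, H. Boche, R. F. Schaefer, and H. V. Poor, ``Capacity of finite state channels with feedback: Algorithmic and optimization theoretic properties,'' in \emph{Proc. ISIT}, 2022.
\bibitem{Majumdar} A. Majumdar, ``Shannon meets G\"odel-Tarski-L\"ob: Undecidability of Shannon feedback capacity for finite-state channels,'' arXiv:2603.17317, 2026.
\bibitem{LALS} F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' \emph{Nature Communications}, vol. 11, 2020.
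\bibitem{BeigiShor} S. Beigi and P. W. Shor, ``On the complexity of computing zero-error and Holevo capacity of quantum channels,'' arXiv:0709.2090, 2007.
\bibitem{WNI} A. Winter, A. C. A. Nascimento, and H. Imai, ``Commitment capacity of discrete memoryless channels,'' in \emph{Cryptography and Coding}, 2003.
\bibitem{CMW} C. Cr\'epeau, K. Morozov, and S. Wolf, ``Efficient unconditional oblivious transfer from almost any noisy channel,'' in \emph{Proc. SCN}, 2004.
\bibitem{ILL} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. STOC}, 1989.
\bibitem{KLM} Karthik C. S., B. Laekhanukit, and P. Manurangsi, ``On the parameterized complexity of approximating dominating set,'' \emph{J. ACM}, vol. 66, 2019.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, and N. Nisan, ``Algebraic methods for interactive proof systems,'' \emph{J. ACM}, vol. 39, 1992.
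\bibitem{Zhang} Z. Zhang, ``Estimating mutual information via Kolmogorov distance,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 9, 2007.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
\bibitem{DFKRS} I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra, ``PCP characterizations of NP: Toward a polynomially-small error-probability,'' \emph{Comput. Complexity}, vol. 20, 2011.
\bibitem{DHK} I. Dinur, P. Harsha, and G. Kindler, ``Polynomially low error PCPs with polyloglog $n$ queries via modular composition,'' in \emph{Proc. STOC}, 2015; arXiv:1505.06362.
\bibitem{BGLR} M. Bellare, S. Goldwasser, C. Lund, and A. Russell, ``Efficient probabilistically checkable proofs and applications to approximation,'' in \emph{Proc. STOC}, 1993.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
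\end{thebibliography}
\end{document}
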